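\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{State Reduction of Affine-Quadratic Optimal Control Systems Is Separation of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe all submersions of the state space that map the normal extremals of an affine-quadratic optimal control system to extremals of a system of lower order. The original system is smooth, affine in the controls and strongly accessible, and its cost is quadratic and strictly convex in the controls. Drift and potential are allowed, and no genericity is assumed. Locally on the reduced state space, every such submersion lifts to a Poisson map, polynomial in the momenta, which separates the Hamiltonian into two commuting summands. If the control fields alone are bracket generating, the system is locally a direct product. With drift there are reductions that come from no product. The reduced cost can be chosen so that locally optimal normal extremals remain locally optimal, and repeated reductions obey a Jordan--H\"older theorem.
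\end{abstract}

\section{Introduction}

Exact methods for lowering the order of an optimal control problem usually start from a symmetry group \cite{gm}, \cite{vs}, \cite{ech}, \cite{oh}, \cite{ilss}. Borovikov \cite{bor}, extending Chernoplekov's treatment of variational problems, dispensed with the group. For him an order reduction, or factorization, is any surjective submersion that takes extremals to extremals. He showed that factorizations correspond to observable solutions of the equations
\begin{equation}
L_{X_H}(x_i\,dy^i)=d\tilde Q, \label{fact}
\end{equation}
where $X_H$ is the Hamiltonian field of the maximum principle. He also gave an example that has no symmetry in the sense of \cite{ech} and whose map of phase spaces is not canonical.

This criterion leaves three questions open. What do reducible systems look like? Does a reduction preserve optimality, and not only extremality? Does the result of reducing a system as far as possible depend on the choices made?

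For Riemannian geodesics the first answer is classical: a submersion that preserves parametrized geodesics is locally the projection of a metric product \cite{vi}. Quotients of general second order equations are characterized in \cite{kt}. For systems with fewer controls than states, the closest work concerns the related problem of two costs with the same extremals. Jean, Maslovskaya and Zelenko \cite{jmz} conjectured that two non-proportional sub-Riemannian metrics with the same parametrized geodesics force a local product structure. Lin and Zelenko \cite{lz} proved this for a class of step two distributions, and Sinkule and Zelenko \cite{sz} for all of step two. Linear-quadratic problems and a special class of nonlinear systems with drift are treated in \cite{jm1}, \cite{jm2}.

Here we answer the three questions for maps of states $y=\psi(q)$, which are the maps that carry fixed ends to fixed ends. The original system is affine-quadratic: it is control-affine and strongly accessible, with a cost that is quadratic and strictly convex in the controls. The reduced system need only be non-degenerate. For many systems, including mechanical systems controlled by forces, every factorization is given by a map of states (Proposition \ref{prop:state}).

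The main result is Theorem \ref{thm:main}. Over a convex chart of the reduced space, a submersion $\psi$ with connected fibers is a reduction if and only if
\[
H=G(\xi,y)+K,
\]
where the functions $\xi_i$ are canonically conjugate to the $y^i$ and polynomial in the momenta, $K$ commutes with $\xi$ and $y$, and $G$ is the Hamiltonian of another affine-quadratic system. We call that system the canonical factorsystem. The formula holds at every point, including the points where the bracket structure is singular.

If the control fields are bracket generating without the drift, the separation is locally a direct product. This extends the Riemannian theorem on submersions to sub-Riemannian structures of any step. With drift the product statement is false, because the factorsystem can control the clock on which the remaining variables run. The same example shows that the conjecture of \cite{jmz} does not extend to systems with drift.

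We then prove that locally optimal normal extremals project to locally optimal extremals of the canonical factorsystem, and that all maximal chains of reductions have levels of the same sizes. Finally we obtain a normal form for convex non-quadratic costs, near regular points and for indecomposable factorsystems of order at least two.

\section{Order Reduction by Maps of States}

All data are smooth, and repeated indices $i,j$ are summed. A {\it Lagrangian system} on a connected $n$-dimensional manifold $M$ is a problem
\[
\int_0^T L(q,u)\,dt\to extr,\qquad \dot q=f(q,u),\qquad u\in\R^m,
\]
with fixed ends. As in \cite{bor}, it is assumed non-degenerate: $f_u$ has rank $m$, and the stationary point $u=\hat u(p,q)$ of $\mathcal H=\langle p,f\rangle-L$ is unique and smooth on $T^*M$ or on an open subset of it. Substituting $\hat u$ into $\mathcal H$ gives the Hamiltonian $H$. {\it Extremals} are the solutions of its Hamiltonian system, or their projections $(q(t),u(t))$ and $q(t)$. Thus all extremals in this paper are normal. A {\it factorization} is a surjective submersion $(q,u)\mapsto(y,v)$ that maps extremals to extremals of another Lagrangian system.

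\begin{definition}
A Lagrangian system is affine-quadratic if the following conditions hold:
\begin{enumerate}
\item $f=f_0(q)+\sum_{a=1}^m u_af_a(q)$, with $f_1,\dots,f_m$ pointwise independent;
\item $L$ is a polynomial of degree two in $u$, and $L_{uu}$ is positive definite;
\item the fields $f_1,\dots,f_m$ and the iterated brackets of $f_0,\dots,f_m$ of length at least two span every tangent space.
\end{enumerate}
\end{definition}

The last condition is the strong accessibility rank condition \cite{sj}. An invertible affine feedback preserves the three conditions and brings the cost to the form $L=\frac12|u|^2-U(q)$. Then
\begin{equation}
H=\frac12\sum_{a=1}^m\langle p,f_a\rangle^2+\langle p,f_0\rangle+U(q),\qquad \hat u_a=\langle p,f_a\rangle. \label{ham}
\end{equation}

\begin{definition}
Let $\psi=(y^1,\dots,y^\nu)$ be a submersion of $M$ onto a convex open set $N\subset\R^\nu$, with connected fibers. It is a state reduction if there is a Lagrangian system on $N$ that has $\psi(q(t))$ as an extremal whenever $q(t)$ is an extremal of the original system.
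\end{definition}

Every submersion meets the requirements on $N$ and on the fibers after restriction to a suitable neighborhood of any given point.

A structure theorem needs some restriction on the dependence of $y$ on $u$. Indeed, for $m=n$ the rectification theorem maps the extremal flow, near any point $(q,u)$ that is not an equilibrium, onto the flow of a free particle. For a large class of systems, however, the restriction is automatic.

\begin{proposition} \label{prop:state}
Consider an affine-quadratic system and put $f^u=f_0+\sum u_af_a$. Suppose that the $2m$ vectors $f_a$, $[f^u,f_a]$, $a=1,\dots,m$, are independent for a dense set of $(q,u)$. Then in every factorization $y$ depends only on $q$.
\end{proposition}

Proof. Along extremals $\dot u_a=\langle p,[f^u,f_a]\rangle-f_aU$. The derivative $\dot y=y_q\dot q+y_u\dot u$ is a function of $(y,v)$, hence of $(q,u)$. Adding to $p$ a covector $\delta$ that annihilates $f_1,\dots,f_m$ does not change $(q,u)$. Therefore $\sum_a y_{u_a}\langle\delta,[f^u,f_a]\rangle=0$ for all such $\delta$. This gives $y_u=0$ on a dense set, and so everywhere. $\Box$

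\medskip
The hypothesis holds for every system $\ddot r=b(r,\dot r)+B(r,\dot r)u$ with $B$ injective. There the $r$-component of $f_a$ is zero, and that of $[f^u,f_a]$ is minus the $a$-th column of $B$.

\section{Factorization of Convex Hamiltonian Systems} \label{sec:convex}

In this section $H$ is any Hamiltonian on an open subset of $T^*M$ whose Hessian $H_{pp}$ is non-negative and of constant rank. Our conventions are
\[
\omega=dp\wedge dq,\qquad \{\alpha,\beta\}=\alpha_p\beta_q-\alpha_q\beta_p,\qquad X_\alpha=\{\alpha,\cdot\},
\]
so that $\omega(\cdot,X_\beta)=d\beta$ and $\omega(X_\alpha,X_\beta)=\{\alpha,\beta\}$. Let $\pi:T^*M\to M$ be the projection and $\varphi_t$ the local flow of $X_H$. We write $\alpha_t=\alpha\circ\varphi_t$ and $\dot\alpha=\{H,\alpha\}$.

We use Jacobi curves and their monotonicity, which are standard tools of geometric control \cite{az}, \cite{abr} and were applied to equivalence problems in \cite{jmz}. Fix $\lambda\in T^*M$ and put $\Sigma=T_\lambda T^*M$. The {\it Jacobi curve} is the family of Lagrangian subspaces
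\[
V(t)=\ker d_\lambda(\pi\circ\varphi_t)=\mathrm{span}\{X_{q^i_t}(\lambda)\}\subset\Sigma .
\]
We identify $c_iX_{q^i_t}(\lambda)$ with the covector $c_i\,dq^i$ at $\pi\varphi_t(\lambda)$. For a section $\ell(t)=c_i(t)X_{q_t^i}(\lambda)$ we have
\begin{equation}
\omega(\dot\ell,\ell)=c_ic_j\{\dot q^i,q^j\}_t=c_ic_jH_{p_ip_j}(\varphi_t\lambda)\ge0. \label{vel}
\end{equation}
This quadratic form on $V(t)$ is the {\it velocity} of the curve.

Call a compact interval $I\ni0$ {\it short} if all $V(t)$, $t\in I$, are transversal to one Lagrangian subspace $\Delta$. Then $V(t)$ is the graph of a map $S_t:V(0)\to\Delta$. The quadratic forms $s_t(b)=\omega(S_tb,b)$ determine $S_t$, vanish at $t=0$, and are non-decreasing in $t$ by (\ref{vel}).

\begin{definition}
The point $\lambda$ is regular if there is a short interval $I=[t_-,t_+]$ with $t_-<0<t_+$ and $V(t_\pm)\cap V(0)=0$.
\end{definition}

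Regular points form an open set. At such a point $s_{t_-}<0<s_{t_+}$, so $\Sigma=V(t_-)\oplus V(t_+)$. Write $\ell\in V(0)$ as $\ell_-+\ell_+$ accordingly. The maps $\ell\mapsto\ell_\pm$ are isomorphisms onto $V(t_\pm)$, and
\begin{equation}
(\ell,\ell')=\omega(\ell_+,\ell'_-) \label{inner}
\end{equation}
is a Euclidean inner product on $V(0)$. It is symmetric because $V(0)$ is Lagrangian. To see that it is positive, write $\ell_\pm=b_\pm+S_{t_\pm}b_\pm$. Then $S_{t_+}b_++S_{t_-}b_-=0$, and so $(\ell,\ell)=s_{t_+}(b_+)-s_{t_-}(b_-)$.

\begin{lemma} \label{lem:linear}
Let $\lambda$ be regular and let $t$ range over $I$.

(a) Let $W(t)\subset V(t)$ be subspaces of dimension $\nu$, all contained in a subspace $F$ with $\dim F\le2\nu$. Then $F=W(t_-)\oplus W(t_+)$, the maps $\ell\mapsto\ell_\pm$ take $W(0)$ onto $W(t_\pm)$, and $F$ is symplectic. If $E$ is its skew-orthogonal complement, then $V(t)=W(t)\oplus(V(t)\cap E)$.

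(b) Let $B=\omega(A\,\cdot,\cdot)$ be a skew form on $\Sigma$ that vanishes on each $V(t)$. Then $A$ preserves each $V(t)$, is self-adjoint on $V(0)$ for (\ref{inner}), and is diagonalizable on $\Sigma$. For each eigenspace $\Sigma_c$ and each $t$, the velocity is not identically zero on $V(t)\cap\Sigma_c$.

(c) If in (b) there is one instant at which $B(\dot\ell,\ell)=0$ for all sections $\ell$, then $B=0$.
\end{lemma}

Proof. (a) The first two claims follow by counting dimensions. Since (\ref{inner}) is positive on $W(0)$, the form $\omega$ pairs the isotropic spaces $W(t_+)$ and $W(t_-)$ non-degenerately. So $F$ is symplectic and each $W(t)$ is Lagrangian in $F$. Finally, $V(t)$ contains $W(t)$ and lies in its skew-orthogonal complement, which is $W(t)\oplus E$.

(b) Skew symmetry of $B$ means that $A$ is self-adjoint for $\omega$. Vanishing of $B$ on the Lagrangian space $V(t)$ means that $AV(t)\subset V(t)$. Hence $(A\ell)_\pm=A\ell_\pm$, and $A$ is self-adjoint for (\ref{inner}). It is therefore diagonalizable on $V(0)$, on $V(t_\pm)$, and on $\Sigma$.

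The eigenspaces are skew-orthogonal to each other. The curve $V(t)$ is the direct sum of the Lagrangian curves $V(t)\cap\Sigma_c$, and its velocity is the direct sum of theirs. The ranks of these velocities are lower semicontinuous in $t$ and have a constant sum, so each is constant. Rank zero would make $V(t)\cap\Sigma_c$ independent of $t$, contrary to $V(t_-)\cap V(t_+)=0$.

(c) On $\Sigma_c$ we have $B=c\,\omega$, so by (b) the only eigenvalue is zero. $\Box$

\medskip
Now let $\psi=(y^1,\dots,y^\nu)$ be any submersion on $M$. Let $W(t)$ be the span of the vectors $X_{y^i_t}(\lambda)$, and let $F_\lambda$ be the sum of the $W(t)$ over the whole interval of existence of the extremal. We consider the {\it rank condition}
\begin{equation}
\dim F_\lambda\le2\nu\quad\mbox{for all }\lambda. \label{rank}
\end{equation}
Equivalently, every map $\lambda\mapsto(y_{t_1},\dots,y_{t_k})$ has rank at most $2\nu$: the curves $y(t)$ depend on at most $2\nu$ parameters. It suffices to check this on a dense set of $\lambda$.

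Assume (\ref{rank}). Lemma \ref{lem:linear}(a) gives a splitting $F\oplus E$ of the tangent bundle of the regular set. Near a regular point, $E$ is the common kernel of the differentials of the $2\nu$ independent functions $y^i_{t_-},y^i_{t_+}$. It annihilates every $y^i_t$, and hence every $\dot y^i_t$. Counting dimensions gives
\begin{equation}
E\oplus W(0)=\ker d(\psi\circ\pi),\qquad \pi_*E=\ker d\psi. \label{ker}
\end{equation}
Let $\A$ be the algebra of smooth functions on the phase space that are annihilated by $E$ at all regular points. It contains the functions of $y$ and is preserved by $\{H,\cdot\}$. The next lemma is the key step.

\begin{lemma} \label{lem:descent}
Assume (\ref{rank}). Let $\Omega$ be a smooth 2-form that is invariant under $\varphi_t$ and vanishes on the fibers of $\pi$. Suppose that the functions $\gamma^{ij}=\Omega(X_{\dot y^i},X_{y^j})$ depend only on $q$. Then $\Omega(X_\alpha,X_\beta)\in\A$ for all $\alpha,\beta\in\A$.
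\end{lemma}

Proof. Fix a regular point $\lambda$ and a vector $e\in E_\lambda$. For germs $\alpha,\beta$ annihilated by $E$, let $B_e(X_\alpha,X_\beta)$ be the derivative of $\Omega(X_\alpha,X_\beta)$ along $e$. Such germs are functions of $r=(y_{t_-},y_{t_+})$, and
\[
\Omega(X_\alpha,X_\beta)=\sum_{k,l}\frac{\partial\alpha}{\partial r^k}\frac{\partial\beta}{\partial r^l}\,\Omega(X_{r^k},X_{r^l}).
\]
The vector $e$ annihilates the two partial derivatives. So $B_e(X_\alpha,X_\beta)$ depends only on $X_\alpha(\lambda)$ and $X_\beta(\lambda)$, and $B_e$ is a skew form on $F_\lambda$. Extend it to $\Sigma$ with $E_\lambda$ in its kernel.

By invariance, $\Omega(X_{y^i_t},X_{y^j_t})$ vanishes identically. Hence $B_e$ vanishes on $V(t)=W(t)\oplus(V(t)\cap E)$. If the $F$-component of a section $\ell$ is $c_iX_{y^i_t}$, invariance also gives
\[
B_e(\dot\ell,\ell)=c_ic_j\,d(\gamma^{ij}\circ\pi\circ\varphi_t)(e).
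\]
When $e\in V(s)$ for some $s\in I$, the right side is zero at $t=s$, and Lemma \ref{lem:linear}(c) gives $B_e=0$. But $B_e$ is linear in $e$, and $E_\lambda$ is the sum of its intersections with $V(t_-)$ and $V(t_+)$. So $B_e=0$ for all $e$. $\Box$

\section{Separation of Variables. Building the Canonical Factorsystem}

\begin{theorem} \label{thm:main}
Let $H$ be the Hamiltonian of an affine-quadratic system on $M$. Let $\psi=(y^1,\dots,y^\nu)$ be a submersion with connected fibers onto a convex open set $N\subset\R^\nu$. The following conditions are equivalent:
\begin{enumerate}
\item $\psi$ is a state reduction;
\item $\psi$ satisfies the rank condition (\ref{rank});
\item there are smooth functions $\xi_1,\dots,\xi_\nu,K$ on $T^*M$, polynomial on each fiber, and an affine-quadratic system $\dot y=g_0+\sum_{b=1}^\mu v_bg_b$ on $N$ with Hamiltonian $G(x,y)$, such that
\begin{equation}
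\begin{gathered}
H=G(\xi,y)+K,\\
\{\xi_i,y^j\}=\delta_i^j,\qquad \{\xi_i,\xi_j\}=\{K,\xi_i\}=\{K,y^i\}=0.
\end{gathered} \label{sep}
\end{equation}
\end{enumerate}
Relations (\ref{sep}) determine $\xi$ up to adding the gradient of a function of $y$. If $T_yN$ is spanned by $g_1,\dots,g_\mu$ and the brackets of length at least two in which $g_0$ occurs at most $k$ times, then the $\xi_i$ have degree at most $k+1$ over $\psi^{-1}(y)$.
\end{theorem}

Proof. (3) $\Rightarrow$ (1). By (\ref{sep}), $\dot y=G_x(\xi,y)$ and $\dot\xi=-G_y(\xi,y)$.

(1) $\Rightarrow$ (2). An extremal on $N$ is determined by its initial covector. So the image of $\lambda\mapsto(y_{t_1},\dots,y_{t_k})$ lies in the image of a smooth map defined on an open subset of $T^*N$. If the rank exceeded $2\nu$ somewhere, some $2\nu+1$ components would fill an open set. This is impossible, because a smooth image of a $2\nu$-dimensional manifold has measure zero in $\R^{2\nu+1}$.

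(2) $\Rightarrow$ (3). We use Lemma \ref{lem:regular} of the next section, which says that regular points are dense in every fiber of $T^*M$. The functions
\[
h^{ij}=\{\dot y^i,y^j\}=\sum_{a=1}^m(f_ay^i)(f_ay^j)
\]
depend only on $q$. Lemma \ref{lem:descent} with $\Omega=\omega$ shows that $\A$ is closed under the Poisson bracket. We also have:

\medskip
$(*)$ {\it An element of $\A$ that commutes with all $y^i$ is a function of $y$.}
\medskip

Indeed, by (\ref{ker}) its differential vanishes on $\ker d(\psi\circ\pi)$ at regular points, hence everywhere, and the fibers of $\psi\circ\pi$ are connected.

{\it Step 1. The control fields.} By $(*)$, $h=(h^{ij})$ is a non-negative quadratic form on $T^*N$. On the regular set, the splitting $V(0)=W(0)\oplus(V(0)\cap E)$ is smooth. It is orthogonal for the velocity $H_{pp}$, because derivatives of sections of $W(t)$ lie in $F$. The ranks of $H_{pp}$ on the two summands are lower semicontinuous and add up to $m$, so they are locally constant. The first is the rank of $h$. There is a regular point over every $q$, so $h$ has a constant rank $\mu$.

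Since $N$ is contractible, $h=\sum_{b=1}^\mu g_b\otimes g_b$ with pointwise independent vector fields $g_b$ on $N$. Choose 1-forms $\theta^b$ with $\theta^b(g_c)=\delta^b_c$, and put
\[
w_b=\theta^b_i\,\dot y^i,\qquad H'=H-\frac12\sum_b w_b^2 .
\]
The $w_b$ belong to $\A$, are affine in $p$, and satisfy $\{w_b,y^i\}=g_b^i$. The bracket with $H'$ preserves $\A$.

{\it Step 2. The drift.} The function $\{H',y^i\}=\dot y^i-\sum_bw_bg_b^i$ belongs to $\A$ and commutes with all $y^j$. By $(*)$ it is a component $g_0^i(y)$ of a vector field on $N$. Thus $\dot y=g_0+\sum w_bg_b$. Since $\hat u$ takes all values on each fiber, there are smooth functions $c_{ab}(q)$ with
\begin{equation}
\psi_*f_0=g_0+\sum_bc_{0b}\,g_b,\qquad \psi_*f_a=\sum_bc_{ab}\,g_b\quad(a\ge1). \label{proj}
\end{equation}
The coefficient of $g_0$ here is constant. By induction, $\psi_*$ takes each bracket of $f_0,\dots,f_m$ of length at least two to a combination, with coefficients depending on $q$, of $g_1,\dots,g_\mu$ and of such brackets of $g_0,\dots,g_\mu$. So the system $\dot y=g_0+\sum v_bg_b$ is strongly accessible.

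{\it Step 3. The conjugate variables.} Call $\alpha\in\A$ a {\it momentum} of a vector field $Y$ on $N$ if $\{\alpha,y^i\}=Y^i(y)$. By $(*)$, two momenta of the same field differ by a function of $y$. Momenta can be added and multiplied by functions of $y$. If $\alpha,\alpha'$ are momenta of $Y,Y'$, the Jacobi identity shows that $\{\alpha,\alpha'\}$ is a momentum of $[Y,Y']$ and that $\{H',\alpha\}$ is a momentum of $[g_0,Y]$.

The function $w_b$ is a momentum of $g_b$. So every bracket of $g_0,\dots,g_\mu$ of length at least two has a momentum, namely the same bracket of $H',w_1,\dots,w_\mu$. The Poisson bracket of polynomials of degrees $d$ and $d'$ has degree at most $d+d'-1$. Hence this momentum has degree at most $k+1$ if $g_0$ occurs $k$ times.

By strong accessibility and a partition of unity on $N$, each field $\partial/\partial y^i$ has a momentum $\xi_i$. It obeys the stated degree bound, since momenta are unique up to functions of $y$. By $(*)$ and the Jacobi identity, the $\{\xi_i,\xi_j\}$ are the components of a closed 2-form on $N$. Subtracting the components of a primitive from the $\xi_i$ gives $\{\xi_i,\xi_j\}=0$.

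{\it Step 4. The cost.} We have $w_b=\langle\xi,g_b\rangle+\beta_b(y)$ for some functions $\beta_b$. The function $K_0=H'-\langle\xi,g_0\rangle$ commutes with all $y^j$. Therefore $\{\xi_i,K_0\}$, which belongs to $\A$, commutes with all $y^j$ and is a function of $y$. By the Jacobi identity these functions are the components of a closed 1-form, say $dU'$. Then $K=K_0-U'(y)$ commutes with $\xi$ and $y$, and (\ref{sep}) holds with
\[
G(x,y)=\frac12\sum_b\bigl(\langle x,g_b\rangle+\beta_b\bigr)^2+\langle x,g_0\rangle+U'.
\]
This is the Hamiltonian of the system $\dot y=g_0+\sum v_bg_b$ with the cost
\begin{equation}
Q=\frac12|v|^2-\sum_b\beta_b(y)v_b-U'(y). \label{cost}
\end{equation}

It remains to prove uniqueness. For any smooth solution of (\ref{sep}), each $y_t$ is a function of $(\xi,y)$. So at regular points $F$ is spanned by the $X_{\xi_i}$ and $X_{y^i}$, and $\xi_i$ is a momentum of $\partial/\partial y^i$. Two solutions thus differ by a 1-form on $N$, which is closed because $\{\xi_i,\xi_j\}=0$. $\Box$

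\medskip
We call the system with the cost (\ref{cost}) the {\it canonical factorsystem}. Its cost is unique up to a total derivative and a constant. Its control $v_b=c_{0b}+\sum_ac_{ab}u_a$ is affine in $u$, and
\begin{equation}
\sum_{a=1}^m c_{ab}c_{ac}=h(\theta^b,\theta^c)=\delta_{bc}. \label{orth}
\end{equation}
So $(q,u)\mapsto(y,v)$ is a factorization. The map $(\xi,y):T^*M\to T^*N$ is Poisson, and $\xi_i\,dy^i$ solves (\ref{fact}).

Remarks. Take coordinates $q=(y,z)$ with dual coordinates $p=(x,\zeta)$. The relations (\ref{sep}) say that $\xi_i=x_i-\Gamma_i$, where $\Gamma_i$ and $K$ are functions of $(y,z,\zeta)$ satisfying
\[
\frac{\partial\Gamma_j}{\partial y^i}-\frac{\partial\Gamma_i}{\partial y^j}=\{\Gamma_i,\Gamma_j\},\qquad \frac{\partial K}{\partial y^i}=\{\Gamma_i,K\}.
\]
These are the compatibility conditions of a Hamiltonian system with several times $t,y^1,\dots,y^\nu$ (compare \cite{su}). The variables $(\zeta,z)$ move with the Hamiltonian $K-\Gamma_i\dot y^i$. So the reduced states act on the remaining variables only as additional times.

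Convexity cannot be dropped. In Example 1 of \cite{bor}, $\dot q=u$ and $L=q_1u_1u_2+q_1q_2$. The function $y=q_1^2$ is a reduction for $q_1>0$, with $\dot y=2p_2$ and $\{\dot y,y\}=0$. Relations (\ref{sep}) would give $G_{xx}=0$ and make $\dot y$ a function of $y$, which it is not.

\section{Existence of Regular Points}

One ingredient of the theorem remains to be proved. Related facts are known for sub-Riemannian structures \cite{abr} and, under global assumptions, for systems with drift \cite{bb}. The version we need has a short local proof.

\begin{lemma} \label{lem:regular}
For an affine-quadratic system, the regular points are dense in every fiber $T^*_qM$.
\end{lemma}

Proof. Let $O\subset T_q^*M$ be open and non-empty. After shrinking $O$, some interval $[-\varepsilon,\varepsilon]$ is short for all $\lambda\in O$. Consider the map
\[
\mathcal E:(0,\varepsilon)\times O\to\R\times M,\qquad \mathcal E(t,\lambda)=(t,\pi\varphi_t(\lambda)).
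\]
Suppose that a covector $c$ at $\pi\varphi_t(\lambda)$ annihilates $(\pi\varphi_t)_*V(0)$. The corresponding vector $\ell\in V(t)$ is then skew-orthogonal to $V(0)$, so $\ell\in V(0)$ and $S_t\ell=0$. Since $0\le s_r\le s_t$ for $0\le r\le t$, the vector $\ell$ lies in all these $V(r)$. So the velocity at time $t$ vanishes on $\ell$. By (\ref{vel}) and (\ref{ham}), $c$ annihilates $f_1,\dots,f_m$.

It follows that the image of $d\mathcal E$ contains $f_1,\dots,f_m$. It contains $\partial_t+f_0+\sum u_af_a$, and hence $\partial_t+f_0$ as well. Near a point where $\mathcal E$ has its largest rank, its image is a submanifold tangent to these fields and therefore to their brackets. By strong accessibility the rank is $n+1$, which means that $V(0)\cap V(t)=0$.

Fix such a $t$ as $t_+$, and shrink $O$ so that this transversality holds throughout $O$. The same argument on $(-\varepsilon,0)$ gives $t_-$ and a regular point in $O$. $\Box$

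\section{Products and Clocks}

We say that a state reduction {\it splits} near a point if, in some coordinates $(y,z)$ and after adding a total derivative to $L$, we have $H=G(x,y)+K(\zeta,z)$. The admissible velocities are the values of $H_p$ and the cost is $pH_p-H$. So splitting means that the system is a product of two independent systems and its cost is the sum of their costs.

\begin{proposition} \label{prop:split}
(a) A state reduction of an affine-quadratic system splits near $q$ if and only if the $\xi_i$ are affine in $p$ over a neighborhood of $q$. This is so whenever the control fields $g_1,\dots,g_\mu$ of the canonical factorsystem are bracket generating at $\psi(q)$, and in particular whenever $f_1,\dots,f_m$ are bracket generating at $q$.

(b) Conversely, suppose that the control fields of an affine-quadratic system are nowhere bracket generating on a non-empty open set. Then its restriction to a smaller open set is the canonical factorsystem of a state reduction that splits nowhere.
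\end{proposition}

Proof. (a) If the reduction splits, the $\xi_i$ are affine by the uniqueness in Theorem \ref{thm:main}. Conversely, let $\xi_i=\langle p,Y_i\rangle+\sigma_i(q)$. By (\ref{sep}), $Y_iy^j=\delta^j_i$, $[Y_i,Y_j]=0$ and $Y_i\sigma_j=Y_j\sigma_i$. So there are local coordinates $(y,z)$ with $Y_i=\partial/\partial y^i$, and a function $S$ with $\sigma_i=Y_iS$. Adding $\dot S$ to $L$ replaces $p$ by $p-dS$ in all formulas, which gives $\xi=x$. Then $K$ commutes with $x$ and $y$, so it depends only on $(\zeta,z)$.

The first sufficient condition is the case $k=0$ of the degree bound. The second implies the first by (\ref{proj}).

(b) Let the given system have fields $g_0,\dots,g_\mu$, cost $Q$ and Hamiltonian $G$. On some open subset the Lie algebra generated by $g_1,\dots,g_\mu$ has constant rank less than $\nu$. By the Frobenius theorem, on a smaller convex chart $N$ there is a function $\tau$ with $d\tau\ne0$ and $g_b\tau=0$ for $b\ge1$. Shrinking $N$ and rescaling $\tau$, we may assume that $1+g_0\tau>0$. Add one state and one control by setting
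\begin{equation}
\dot z=u',\qquad L=Q(y,v)+\frac{u'^2}{2(1+g_0\tau)}. \label{clock}
\end{equation}
This system on $N\times\R$ is affine-quadratic, and
\[
H=G(x,y)+\tfrac12(1+g_0\tau)\zeta^2=G\bigl(x+\tfrac12\zeta^2d\tau,\,y\bigr)+\tfrac12\zeta^2 .
\]
Relations (\ref{sep}) hold with $\xi=x+\frac12\zeta^2d\tau$ and $K=\frac12\zeta^2$. This $\xi$ is nowhere affine. $\Box$

\medskip
In particular, a submersion of sub-Riemannian manifolds that preserves parametrized normal geodesics is, near every point, the projection of a sub-Riemannian product onto the underlying manifold of a factor. Neither a bound on the step nor equiregularity is needed.

\medskip
{\bf Example 1.} The simplest case of (\ref{clock}) is
\[
\int_0^T\Bigl(\frac{u_1^2}{2}+\frac{u_2^2}{2(1+y_2)}\Bigr)dt\to extr,\qquad \dot y_1=y_2,\quad \dot y_2=u_1,\quad \dot z=u_2,
\]
on the set $y_2>-1$. Along the extremals $y_1$ is a cubic polynomial in $t$, and $z=c_0+c_1(t+y_1)$. The factorsystem is the double integrator with the cost $u_1^2/2$. The variable $z$ moves uniformly with respect to the clock $t+y_1$, which the factorsystem controls.

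\medskip
{\bf Example 2.} The degree bound of Theorem \ref{thm:main} is attained for every $k\ge1$. Take states $y_1,\dots,y_{k+1},z_0,\dots,z_k$ and put
\[
G=\frac12x_{k+1}^2+\sum_{l=1}^kx_ly_{l+1},\qquad R=\frac12\sum_{l=0}^k\zeta_l^2+\zeta_0\sum_{l=1}^{k-1}z_l\zeta_{l+1}.
\]
Near the origin of the state space, $H=G+R+y_{k+1}\zeta_0\zeta_1$ is the Hamiltonian of an affine-quadratic system. Let $\sigma_l=(\zeta_0)^l\zeta_l$ for $1\le l\le k$, and $\sigma_{k+1}=0$. Then $\{R,\sigma_l\}=-\sigma_{l+1}$, and (\ref{sep}) holds with
\[
\xi_{k+1}=x_{k+1},\qquad \xi_{k+1-l}=x_{k+1-l}+\sigma_l,\qquad K=R-\sum_{l=2}^k\sigma_l\,y_{k+2-l}.
\]
The factorsystem is a chain of $k+1$ integrators, and $\xi_1$ has degree $k+1$.

\section{Boundary Conditions and Optimality}

A state reduction turns the conditions $q(0)=q_0$, $q(T)=q_1$ into $y(0)=\psi(q_0)$, $y(T)=\psi(q_1)$. We now compare the two minimization problems. Admissible curves have bounded measurable controls. We denote the integral costs of the original system and of the canonical factorsystem by $\mathcal L$ and $\mathcal Q$.

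For $\eta\in\R^\nu$, let $\Phi^\eta$ be the time-one map of the Hamiltonian $\eta^i\xi_i$. It moves $y$ to $y+\eta$ and preserves $\xi$ and $K$. Hence it preserves the fields $X_{\xi_i}$, $X_{y^i}$ and $X_K$. Since the $\xi_i$ commute, $\partial\Phi^\eta/\partial\eta^i=X_{\xi_i}\circ\Phi^\eta$. We call the reduction {\it complete} if $\Phi^\eta(\lambda)$ is defined whenever $y(\lambda)+\eta\in N$. The reductions (\ref{clock}) are complete.

\begin{proposition} \label{prop:opt}
Let $\psi$ be a state reduction of an affine-quadratic system, $q(t)$ an extremal on $[0,T]$, and $y(t)=\psi(q(t))$. Let $\tilde y$ be an admissible curve of the canonical factorsystem with the same ends as $y$. Suppose that $\tilde y$ is uniformly close enough to $y$, or that the reduction is complete. Then $\tilde y$ has an admissible lift $\tilde q$ with the same ends as $q$ such that
\[
\mathcal L(\tilde q)-\mathcal L(q)=\mathcal Q(\tilde y)-\mathcal Q(y).
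\]
If $q$ is a local minimizer in the uniform topology, then so is $y$. For complete reductions the same holds for global minimizers.
\end{proposition}

Proof. Let $\lambda(t)$ be the solution of the Hamiltonian system over $q(t)$. Put $\eta=\tilde y-y$, $\tilde\lambda(t)=\Phi^{\eta(t)}\lambda(t)$ and $\tilde q=\pi\tilde\lambda$. The curve $\tilde q$ lies over $\tilde y$, has the same ends as $q$, and tends to $q$ uniformly as $\tilde y\to y$. From $\dot\lambda=X_K+\dot y^iX_{\xi_i}+G_{y^i}X_{y^i}$ we get
\[
\dot{\tilde q}=K_p+\dot{\tilde y}^i(\xi_i)_p\qquad\mbox{at }\tilde\lambda(t).
\]
A translation $p\mapsto p+c_i\,dy^i$ adds $c$ to $\xi$. It does not change $K$, $K_p$, $(\xi_i)_p$ or the covector $\Theta=p\,dq-\xi\,dy$. Choose a bounded measurable $c(t)$ so that $G_x=\dot{\tilde y}$ at the translate of $\tilde\lambda(t)$; if $\tilde v$ is the control of $\tilde y$, then $c=\sum_b(\tilde v_b-w_b)\theta^b$ will do. At the translated point $H_p=\dot{\tilde q}$. So $\tilde q$ is admissible, and at that point $L=p\dot{\tilde q}-H$ and $Q=\xi\dot{\tilde y}-G$. Subtracting and integrating gives
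\[
\mathcal L(\tilde q)-\mathcal Q(\tilde y)=\int_{\tilde\lambda}\Theta-TK(\lambda(0)).
\]
The fields $X_{\xi_i}$ lie in the kernel of $d\Theta=\omega-d\xi\wedge dy$. Stokes' theorem for the homotopy $\Phi^{s\eta(t)}\lambda(t)$, $0\le s\le1$, gives $\int_{\tilde\lambda}\Theta=\int_\lambda\Theta$. This proves the identity, and the statements on minimizers follow from it. $\Box$

\medskip
In the hierarchical language of \cite{bor}, the subordinate system can follow each of these changes in the plan of the center at no extra cost to itself. This is why the center can optimize alone.

In Example 1 the clock $t+y_1$ cannot run backwards, so $y_1$ cannot be decreased quickly. Some obstruction to fast motion is present in every complete reduction that fails to split.

\begin{proposition} \label{prop:fast}
Let $\psi$ be a complete state reduction of an affine-quadratic system. Suppose that the canonical factorsystem can be steered from any point of $N$ to any other in arbitrarily short time. Then $\psi$ splits near every point.
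\end{proposition}

Proof. Fix $\lambda$ over $y_0\in N$. Let $\chi_{t,y}$ be the time $t$ flow of $X_K$ followed by $\Phi^{y-y_0}$. For some $\varepsilon>0$ it is defined near $\lambda$ for all $|t|<\varepsilon$ and $y\in N$. Consider the Lagrangian subspaces $\Lambda(t,y)=\ker d_\lambda(\pi\circ\chi_{t,y})$.

Let $y(t)$ be admissible. As in (\ref{vel}), the velocity of $\Lambda(t,y(t))$ is the Hessian in $p$ of $K+\dot y^i(t)\xi_i$ on a fiber over $y(t)$. On that fiber this function equals $H'-U'+\sum_bv_b(w_b-\beta_b)$, so its Hessian is $H'_{pp}$. By (\ref{orth}), $H'_{pp}\ge0$.

Fix a Euclidean structure on $\Sigma$ compatible with $\omega$. The trace of the velocity is then a closed 1-form on the Lagrangian Grassmannian, a multiple of the Maslov form $d\arg\det^2$. Its pull-back to $(-\varepsilon,\varepsilon)\times N$ has a primitive $\vartheta$. The norm of a non-negative form is at most its trace. So if $y'$ can be steered to $y''$ in time $t<\varepsilon$, then
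\[
\mathrm{dist}\bigl(\Lambda(0,y'),\Lambda(t,y'')\bigr)\le\vartheta(t,y'')-\vartheta(0,y').
\]
Let $t\to0$, exchange $y'$ and $y''$, and add the two inequalities. We find that $\Lambda(0,y)$ does not depend on $y$. Its velocity in the direction $\partial/\partial y^i$ at $y_0$ is $(\xi_i)_{pp}(\lambda)$, which must therefore vanish. Now apply Proposition \ref{prop:split}(a). $\Box$

\medskip
For instance, a complete reduction splits if the dynamics of its canonical factorsystem is linear and controllable on all of $\R^\nu$.

\section{Repeated Order Reduction}

Fix an affine-quadratic system. Call a subbundle $W\subset T^*M$ {\it reducing} if it is zero, or if every point has a neighborhood on which $W$ is spanned by the $dy^i$ of a state reduction of the restricted system. Let $\mu(W)$ be the rank of $H_{pp}$ on $W$, which is the number of controls of the canonical factorsystem.

A {\it hierarchy} is a chain $0=W^0\subsetneq W^1\subsetneq\dots\subsetneq W^r=T^*M$ of reducing subbundles. Its $l$-th level has $\mathrm{rank}\,W^l-\mathrm{rank}\,W^{l-1}$ states and $\mu(W^l)-\mu(W^{l-1})$ controls.

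\begin{theorem} \label{thm:jh}
For an affine-quadratic system, sums and intersections of reducing subbundles are reducing. Every level of a hierarchy has at least one control. Any two maximal hierarchies have the same number of levels and, up to a permutation of the levels, the same numbers of states and controls on each.
\end{theorem}

Proof. Let $W_1,W_2$ be reducing. We work in a neighborhood on which they come from $\psi_1,\psi_2$. For $s=1,2$, let $F_s$ be the span of the fields $X_{\xi_i},X_{y^i}$ given by Theorem \ref{thm:main} for $\psi_s$. This symplectic subbundle is invariant under $\varphi_t$. Let $P_s$ be the projector onto $F_s$ along its skew-orthogonal complement $E_s$.

By Lemma \ref{lem:linear}, at a regular point $P_s$ preserves each $V(t)$ and acts on $V(0)=T_q^*M$ as the orthogonal projector onto $W_s$ for (\ref{inner}). It is also self-adjoint for the velocity $H_{pp}$. So on the Euclidean space $T^*_qM/\ker H_{pp}$ it induces the orthogonal projector $\bar P_s$ onto the image $\bar W_s$ of $W_s$. Note that $\bar P_s$ depends only on $q$.

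{\it Constant rank.} Take a regular point $\lambda$ over $q$. The map $\ell\mapsto\ell_+$ takes $W_s(0)$ onto $W_s(t_+)$ for both $s$. So $W_1+W_2$ has the same dimension at $q$ as at $q_+=\pi\varphi_{t_+}(\lambda)$. The map $(\pi,\pi\varphi_{t_+})$ is a local diffeomorphism at $\lambda$, so every point near $q$ is joined to the same $q_+$ by an extremal that starts at a nearby regular point. Hence $W_1+W_2$ and $W_1\cap W_2$ are subbundles.

{\it Integrability.} The sum is spanned by exact forms. For the intersection, apply Lemma \ref{lem:descent} to $\psi_1=(y^i)$ and $\Omega=\omega((1-P_2)\,\cdot,\cdot)$. Its hypotheses hold, because $\Omega(X_{\dot y^i},X_{y^j})$ is the inner product of $dy^i$ and $(1-\bar P_2)dy^j$ in $T^*_qM/\ker H_{pp}$. So the matrix of $\Omega$ on $F_1$, in the frame $X_{\xi_i},X_{y^i}$, is constant along $E_1$.

At a regular point this matrix determines the space $C=\{c\in\R^\nu:c_i\,dy^i\in W_2\}$. Indeed, for $\ell\in W_1$ the condition $\Omega(\ell,F_1)=0$ means $P_1(1-P_2)\ell=0$. It holds if $\ell\in W_2$. Conversely it implies $((1-P_2)\ell,\ell)=0$, that is, $\ell\in W_2$.

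Thus $C$ is constant along $E_1$. By (\ref{ker}) it is locally constant along the fibers of $\psi_1$, so $W_1\cap W_2$ is locally spanned by forms pulled back by $\psi_1$. Its annihilator $\ker d\psi_1+\ker d\psi_2$ is therefore preserved by brackets with sections of $\ker d\psi_1$. The same holds for $\psi_2$, so the annihilator is involutive.

{\it The rank condition.} At regular points, $F_1+F_2$ is the direct sum of $(W_1+W_2)(t_-)$ and $(W_1+W_2)(t_+)$. Hence
\[
\dim(F_1+F_2)=2\,\mathrm{rank}(W_1+W_2),\qquad \dim(F_1\cap F_2)=2\,\mathrm{rank}(W_1\cap W_2).
\]
These two spaces contain the spaces $F_\lambda$ built from $W_1+W_2$ and $W_1\cap W_2$ respectively. So (\ref{rank}) holds in both cases, and both subbundles are reducing by Theorem \ref{thm:main}.

{\it Counting controls.} If $W_1\subsetneq W_2$, then $P_2-P_1$ is a non-zero projector. Its image meets $V(0)$ in a complement of $W_1$ in $W_2$ that is orthogonal to $W_1$ for $H_{pp}$. By Lemma \ref{lem:linear}(b), $H_{pp}$ does not vanish on this complement. So $\mu(W_1)<\mu(W_2)$.

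For general $W_1,W_2$, the operator $2-P_1-P_2$ on $V(0)$ is diagonalizable and has kernel $W_1\cap W_2$. This kernel therefore maps onto the kernel of $2-\bar P_1-\bar P_2$, which is $\bar W_1\cap\bar W_2$. It follows that
\[
\mu(W_1+W_2)-\mu(W_2)=\mu(W_1)-\mu(W_1\cap W_2),
\]
and the rank satisfies the same identity.

The reducing subbundles thus form a modular lattice of finite length. By the Jordan--H\"older theorem for such lattices \cite{bi}, the steps of two maximal chains can be paired off so that paired steps are connected by transpositions $[W_1\cap W_2,W_1]\leftrightarrow[W_2,W_1+W_2]$. These preserve the numbers of states and controls. $\Box$

\begin{corollary}
An affine-quadratic system with one control has no factorization onto a system with $\nu$ states, $0<\nu<n$, even if $y$ is allowed to depend on $u$.
\end{corollary}

Proof. If $f_1$ and $[f_0,f_1]$ were dependent on an open set, all further brackets would be multiples of $f_1$ there, contrary to strong accessibility. So Proposition \ref{prop:state} applies. A factorization would then give, locally, a hierarchy with two levels, and this requires two controls. $\Box$

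\medskip
Remark. The system of Example 1 is not a product in any way, even locally. A product structure would give a split reduction whose subbundle $W'$ has rank two. It would meet $W=\mathrm{span}(dy_1,dy_2)$ in a non-zero reducing subbundle. Since $\mu(W)=1$, Theorem \ref{thm:jh} forces $W'=W$, but this reduction does not split.

On the other hand, multiplying the second term of the cost in Example 1 by any positive constant leaves the extremals unchanged. So in the presence of drift, non-proportional quadratic costs can have the same extremals without any product structure.

\section{Non-quadratic Costs}

Lemma \ref{lem:linear} applies to every Lagrangian system that satisfies the strong Legendre condition $\mathcal H_{uu}<0$, since then $H_{pp}=-f_u\mathcal H_{uu}^{-1}f_u^T$. For such systems we obtain a local normal form under an assumption on the factorsystem.

Call a Lagrangian system {\it indecomposable} if none of its Jacobi curves $V(t)$, on any time interval, is the direct sum of its intersections with two fixed non-zero complementary subspaces.

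\begin{proposition} \label{prop:convex}
Let $H$ be the Hamiltonian of a Lagrangian system with $\mathcal H_{uu}<0$. Let $\phi=(x(p,q),\psi(q))$, with $\psi$ a submersion, map its solutions to solutions for the Hamiltonian $G$ of a Lagrangian system with $\nu\ge2$ states. Suppose that the second system is indecomposable or has one control. Then near every regular point
\[
H=\kappa\,G(\xi/\kappa,y)+K,\qquad \xi=\kappa x,
\]
where $\xi,y,K$ satisfy the bracket relations in (\ref{sep}), and $\kappa$ is a non-vanishing function that commutes with $\xi$, $y$ and $K$.
\end{proposition}

Proof. Each $y_t$ is a function of $\phi$. By Lemma \ref{lem:linear}(a), at a regular point $E=\ker d\phi$, and $\phi_*$ identifies $F$ and $W(t)$ with the tangent space and the Jacobi curve of the second system. Apply Lemma \ref{lem:linear}(b) to $B=dx_i\wedge dy^i$, whose kernel is $E$. The eigenspaces with non-zero eigenvalues decompose $F$ and $W(t)$, and each contributes at least one to the rank of the derivative of $W(t)$. That rank equals the rank of $G_{xx}$. So under either hypothesis there is only one non-zero eigenvalue $\rho$, and
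\[
\{\alpha\circ\phi,\beta\circ\phi\}=\rho\cdot\{\alpha,\beta\}\circ\phi
\]
for all functions $\alpha,\beta$ on $T^*N$.

In particular $\rho=\{x_l,y^l\}$ for each single $l$. Given $i$, choose $l\ne i$. Both $x_i$ and $y^i$ commute with $x_l$ and $y^l$, so they commute with $\rho$. Put $\kappa=1/\rho$. Then $\xi=\kappa x$ and $y$ are canonically conjugate, and
\[
\{\kappa\,G\circ\phi,\alpha\circ\phi\}=\{G,\alpha\}\circ\phi=\{H,\alpha\circ\phi\}.
\]
So $K=H-\kappa\,G\circ\phi$ commutes with $x$ and $y$, hence with $\rho$, $\kappa$ and $\xi$. $\Box$

\medskip
{\bf Example 3.} The multiplier $\kappa$ need not be constant. Let $Q(y,\dot y)$ have a positive definite Hessian in $\dot y$ and Hamiltonian $G$. The cost $L=\exp(Q(y,\dot y)-\dot z)$ also has a positive definite Hessian in the velocities. Along its extremals $\kappa=-\zeta=L$ is conserved, so $y(t)$ is an extremal of $Q$. If $\xi$ is the momentum dual to $y$, then
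\[
H=\kappa\,G(\xi/\kappa,y)+\kappa\ln\kappa-\kappa .
\]

\section{Conclusion}

For affine-quadratic systems and maps of states, the order reduction problem of \cite{bor} has a rigid answer. Locally on the reduced space, a reduction is a canonical separation of variables that is polynomial in the momenta. It is locally a product when the control fields of the canonical factorsystem are bracket generating. Otherwise the reduced states may serve as additional times for the remaining variables. The canonical factorsystem inherits local optimality of normal extremals, and the sizes of the levels of a maximal hierarchy are invariants of the system.

We have not classified all the costs that share the extremals of the canonical factorsystem. Factorizations in which $y$ depends on the control, where Proposition \ref{prop:state} does not exclude them, also remain open, as do reductions of non-quadratic problems not covered by Proposition \ref{prop:convex}.

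\begin{thebibliography}{99}

\bibitem{abr} A. Agrachev, D. Barilari, L. Rizzi, Curvature: a variational approach, {\it Mem. Amer. Math. Soc.} 256 (2018).

\bibitem{az} A. Agrachev, I. Zelenko, Geometry of Jacobi curves I, {\it J. Dynam. Control Systems} 8 (2002), 93--140.

\bibitem{bb} D. Barilari, F. Boarotto, On the set of points of smoothness for the value function for affine optimal control problems, arXiv:1610.07556.

\bibitem{bi} G. Birkhoff, {\it Lattice Theory}, 3rd ed., Amer. Math. Soc., 1967.

\bibitem{bor} I. Borovikov, Order reduction of optimal control systems, arXiv:math/0409111.

\bibitem{ech} A. Echeverr\'{\i}a-Enr\'{\i}quez, J. Mar\'{\i}n-Solano, M. C. Mu\~noz-Lecanda, N. Rom\'an-Roy, Geometric reduction in optimal control theory with symmetries, arXiv:math-ph/0206036.

\bibitem{gm} J. W. Grizzle, S. I. Marcus, Optimal control of systems possessing symmetries, {\it IEEE Trans. Automat. Control} 29 (1984), 1037--1040.

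\bibitem{ilss} A. Ibort, M. Leok, R. Salmoni, C. Sard\'on, Dirac structures and reduction of optimal control problems with symmetries, arXiv:2610.31033.

\bibitem{jm1} F. Jean, S. Maslovskaya, Inverse optimal control problem: the linear-quadratic case, 2018, hal-01740438.

\bibitem{jm2} F. Jean, S. Maslovskaya, Injectivity of the inverse optimal control problem for control-affine systems, {\it Proc. 58th IEEE Conf. Decision and Control} (2019), 511--516.

\bibitem{jmz} F. Jean, S. Maslovskaya, I. Zelenko, On projective and affine equivalence of sub-Riemannian metrics, arXiv:1801.04257.

\bibitem{kt} M. Kossowski, G. Thompson, Submersive second order ordinary differential equations, {\it Math. Proc. Cambridge Philos. Soc.} 110 (1991), 207--224.

\bibitem{lz} Z. Lin, I. Zelenko, On Eisenhart's type theorem for sub-Riemannian metrics on step 2 distributions with ad-surjective Tanaka symbols, arXiv:2308.14218.

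\bibitem{oh} T. Ohsawa, Symmetry reduction of optimal control systems and principal connections, arXiv:1105.5174.

\bibitem{vs} A. J. van der Schaft, Symmetries in optimal control, {\it SIAM J. Control Optim.} 25 (1987), 245--259.

\bibitem{sz} C. Sinkule, I. Zelenko, Levi-Civita's type theorem for projectively equivalent sub-Riemannian metrics on step 2 distributions, arXiv:2610.40288.

\bibitem{su} Yu. B. Suris, Variational formulation of commuting Hamiltonian flows: multi-time Lagrangian 1-forms, {\it J. Geom. Mech.} 5 (2013), 365--379.

\bibitem{sj} H. J. Sussmann, V. Jurdjevic, Controllability of nonlinear systems, {\it J. Differential Equations} 12 (1972), 95--116.

\bibitem{vi} J. Vilms, Totally geodesic maps, {\it J. Differential Geom.} 4 (1970), 73--79.

\end{thebibliography}

\end{document}
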